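# Hierarchical depth sets the covariance exponent of near-critical Gaussian linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power laws in the principal component spectra of neural activity are often compared with those of random linear networks close to instability. For a homogeneous network with independent weights, the eigenvalues decay with rank exponent $2$ in discrete time and $4/3$ in continuous time. We determine the exponent for every network of finitely many equal-sized populations coupled by independent centered Gaussian weights with population-dependent variances, taking the large-size limit before the critical limit. The exponent depends on one integer: the largest number $L$ of critical modules on a path leading to the recorded neurons. For $L\ge1$, it equals $L+1$ in discrete time and $2(L+1)/3$ in continuous time. The proof rests on a convex variational formula that identifies the discrete-time spectrum with the weak-noise limit of a directed polymer. For a chain of homogeneous modules, the limiting polymer is integrable, and we obtain the whole critical scaling law in closed form.

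## I. Introduction

Take a linear network made of $p$ populations of $N$ neurons each, driven by white Gaussian noise $\mathbf z$ of unit strength, and evolving in discrete or continuous time:

$$
\mathbf x_{t+1}=\mathbf J\mathbf x_t+\mathbf z_t
\qquad\text{or}\qquad
\dot{\mathbf x}=-\mathbf x+\mathbf J\mathbf x+\mathbf z. \tag{1}
$$

All weights are independent. Those from population $b$ to population $a$ have law $\mathcal N(0,V_{ab}/N)$, where

$$
V_{ab}=g_aS_{ab},\qquad 0<g_a<1. \tag{2}
$$

The architecture $S$ is a fixed non-negative matrix of spectral radius one, and $\delta=\max_a(1-g_a)$ measures the distance to criticality. Populations of unequal but commensurate sizes are covered by subdivision.

We record from a set $\mathcal R$ of populations. Let $\mathbf e\in\{0,1\}^p$ be its indicator and $\Pi$ the projection onto its neurons. Let $\mathbf\Sigma_d$ and $\mathbf\Sigma_c$ be the stationary covariances of the recorded neurons in discrete and continuous time. At fixed gains, the network is almost surely stable for large $N$. The eigenvalue counting measures of $\mathbf\Sigma_d$ and $\mathbf\Sigma_c$, divided by $N$, converge almost surely to deterministic measures $\mu_d$ and $\mu_c$ (Appendix A). We always take this limit first.

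These spectra serve as null models for principal component analysis of neural recordings [1–4]. Pachitariu et al. [3], in particular, use the exponent with which the eigenvalues decay to draw conclusions about connectivity. For $p=1$, Zavatone-Veth [1] derived a functional equation for $\mu_d$ and extracted the rank exponent $2$ from a scaling Ansatz. Feng [2] then found the critical scaling law in continuous time, with exponent $4/3$. Feng's theorem also covers bounded non-Gaussian weights and joint limits in $N$ and $\delta$, which we do not treat.

Brain-wide recordings, however, sample many cell types and areas, some of which drive others. For structured networks, the stability threshold is known [5], as is the critical behavior of the mean squared response for well-connected variance profiles [6]. To our knowledge, the dependence of the covariance exponent on the architecture has not been determined. We determine it for every $S$.

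Draw an edge $b\to a$ when $S_{ab}>0$. A *module* is a strongly connected component of this graph. It is *critical* if the restriction of $S$ to it has spectral radius one. The *depth* $L$ is the largest number of critical modules visited by a directed path ending in $\mathcal R$. If $L=0$, nothing that influences the recording approaches instability, so we assume $L\ge1$.

**Theorem 1.** *Fix any $S$ and $\mathcal R$ as above, with depth $L\ge1$.*

*(a) There are constants $A_d,A_c\in(0,\infty)$, depending only on $S$ and $\mathcal R$, such that*

$$
\mu_d(x,\infty)\sim A_d\,x^{-1/(L+1)},\qquad
\mu_c(x,\infty)\sim A_c\,x^{-3/(2L+2)} \tag{3}
$$

*whenever $x\to\infty$ and $x\delta^{L+1}\to0$.*

*(b) Suppose that $\epsilon\downarrow0$ and*

$$
(1-g_a)/\epsilon\to\gamma_a\in[0,\infty)\quad\text{for every }a. \tag{4}
$$

*There are non-zero measures $\nu_d^\gamma,\nu_c^\gamma$ on $(0,\infty)$, with finite tails, such that at continuity points*

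$$
\frac{\mu_d(x\epsilon^{-L-1},\infty)}{\epsilon}\to\nu_d^\gamma(x,\infty),\qquad
\frac{\mu_c(x\epsilon^{-L-1},\infty)}{\epsilon^{3/2}}\to\nu_c^\gamma(x,\infty). \tag{5}
$$

*If the critical modules are aperiodic, then*

$$
\nu_c^\gamma=\int_{-\infty}^\infty\nu_d^{\gamma+\omega^2\mathbf 1}\,\frac{d\omega}{2\pi}. \tag{6}
$$

Inverting (3), the $k$-th largest eigenvalue obeys

$$
\lambda_k(\mathbf\Sigma_d)\sim\Big(\frac{A_dN}{k}\Big)^{L+1},\qquad
\lambda_k(\mathbf\Sigma_c)\sim\Big(\frac{A_cN}{k}\Big)^{2(L+1)/3}. \tag{7}
$$

Here $N\to\infty$ first at fixed $k/N$, and the ranges are $\delta\ll k/N\ll1$ and $\delta^{3/2}\ll k/N\ll1$, respectively. The two known exponents are thus the first members of two infinite sequences. For the simplest architecture of depth $L$, we can compute the entire scaling law.

**Theorem 2.** *Let $p=L$, let $S_{aa}=1$ for all $a$ and $S_{a,a-1}=1$ for $a\ge2$, and let the other entries vanish. Suppose that $\mathcal R$ contains population $L$. Then, for $s>0$ and $\gamma\in[0,\infty)^L$,*

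$$
\int\frac{s\lambda}{1+s\lambda}\,d\nu_d^\gamma(\lambda)
=\int_{-\infty}^\infty\log\left(1+\frac{s^2}{k^2\prod_{a}(k^2+\gamma_a^2)}\right)\frac{dk}{2\pi}. \tag{8}
$$

*When all $\gamma_a=1$, the moment of $\nu_d^\gamma$ of real order $n>1/(L+1)$ is*

$$
m_n=\frac{\Gamma\big(\frac{(L+1)n-1}{2}\big)}{n\,\Gamma\big(\frac{n+1}{2}\big)\,\Gamma\big(\frac{Ln}{2}\big)}. \tag{9}
$$

*The amplitudes in (3) are*

$$
A_d=\frac{2(L+1)}{\pi}\cos\frac{\pi}{2(L+1)},\qquad A_c=\frac{m_{3/(2L+2)}}{3\pi}. \tag{10}
$$

Both theorems follow from an exact characterization of $\mu_d$. For a real field $v_a(t)$, let $D(t)=\operatorname{diag}(e^{v_a(t)})$, and define

$$
q(t)=\sum_{k\ge0}D(t)\,VD(t+1)\cdots VD(t+k)\,\mathbf 1,\qquad \varphi(v)=e^v-1-v. \tag{11}
$$

The vector $q$ is the partition function of a directed polymer on the graph of populations, in the environment $v$.

**Theorem 3.** *For all gains $g_a\in(0,1)$ and all $s>0$,*

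$$
\int\log(1+s\lambda)\,d\mu_d(\lambda)=\min_v\Big\{s\,\mathbf e^\top q(0)+\sum_{a}\sum_{t\ge0}\varphi(v_a(t))\Big\}. \tag{12}
$$

The objective is convex, because $q$ is a sum of exponentials of linear forms with non-negative coefficients.

We derive Theorem 3 in Section II. Sections III and IV prove Theorem 1 in discrete and continuous time, and Section V proves Theorem 2. Throughout, we delete the populations that have no path to $\mathcal R$, as they do not affect the recording. The letter $C$ denotes a positive constant that may change from line to line.

## II. Derivation of the discrete-time variational formula

By Appendix A, the large-$N$ limit of $\mathbf J$ is the $p\times p$ matrix $c$ with entries $\sqrt{V_{ab}}\,c_{ab}$, where the $c_{ab}$ are free standard circular elements [7]. We write $\tau$ for the limit of $N^{-1}\operatorname{tr}$. On operators with further matrix indices, $\tau$ includes the ordinary trace over those indices. For a positive operator $B$ and for $|z|\le1$, set

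$$
\Phi[B]=\tau\log(1+B),\qquad Q(z)=\Pi(1-zc)^{-1}(1-\bar zc^*)^{-1}\Pi. \tag{13}
$$

Then $\mu_d$ and $\mu_c$ are the spectral measures, on the range of $\Pi$, of

$$
\sigma_d=\int_{-\pi}^{\pi}Q(e^{i\theta})\frac{d\theta}{2\pi},\qquad
\sigma_c=\int_{-\pi/2}^{\pi/2}Q(e^{i\theta}\cos\theta)\frac{d\theta}{2\pi}. \tag{14}
$$

We will need a version of Theorem 3 with several observation times. Let $t\in\mathbb Z$ count steps into the past. The covariance between the recordings at times $t$ and $t'$ is

$$
\mathcal C_{tt'}=\sum_{j\ge t,t'}\Pi c^{j-t}(c^*)^{j-t'}\Pi
=\int_{-\pi}^{\pi} e^{i(t-t')\theta}Q(e^{i\theta})\frac{d\theta}{2\pi}. \tag{15}
$$

For summable weights $w_t\ge0$, put $W=\operatorname{diag}(w_t)$ and $\Lambda(w)=\Phi[W^{1/2}\mathcal CW^{1/2}]$. We claim that

$$
\Lambda(w)=\min_v\mathcal E(v),\qquad
\mathcal E(v)=\sum_tw_t\,\mathbf e^\top q(t)+\sum_{a,t}\varphi(v_a(t)). \tag{16}
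$$

Theorem 3 is the case $w_t=s\,\mathbf 1_{t=0}$.

We begin with a finite time window. Let $Y$ be the block matrix with $Y_{tj}=w_t^{1/2}\Pi\mathbf J^{j-t}$ for $-T\le t\le j\le T$, and zero blocks otherwise. Let $\Lambda_T$ be the limit of $N^{-1}\log\det(1+YY^\top)$.

*Redrawing the weights.* Define $\tilde Y$ by replacing $\mathbf J^{j-t}$ with $\mathbf J_t\cdots\mathbf J_{j-1}$, where the $\mathbf J_t$ are independent copies of $\mathbf J$. The matrices $YY^\top$ and $\tilde Y\tilde Y^\top$ have the same limiting moments, by an argument familiar from powers of circular elements [8, 9].

Indeed, each word in $\operatorname{tr}(YY^\top)^n$ describes a closed lattice path, with an up-step for each $\mathbf J$ and a down-step for each $\mathbf J^\top$. Its limit is a sum over non-crossing pairings that match up-steps with down-steps. The steps lying between two matched steps are paired among themselves, so their net displacement is zero. Matched steps therefore join the same two heights $t$ and $t+1$, and receive the same copy $\mathbf J_t$. Every pairing thus survives the replacement with its weight unchanged. Since the norms stay bounded with probability tending to one,

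$$
F:=N^{-1}\log\det(1+\tilde Y\tilde Y^\top)\to\Lambda_T\quad\text{in probability}.
$$

*Annealing.* Write the blocks of the $\mathbf J_t$ as $\sqrt{V_{ab}}$ times Gaussian matrices with entry variance $1/N$. For $K>2$, the event that all these matrices have norm at most $K$ is convex, and fails with probability at most $Ce^{-N(K-2)^2/2}$. On this event, $|dF|\le CN^{-1/2}\|d\tilde Y\|_{\mathrm{HS}}$, so $F$ is $C_K/N$-Lipschitz in the underlying standard Gaussian variables.

Gaussian concentration, applied to a Lipschitz extension of $F$, gives for $\eta>0$ and large $N$

$$
\mathbb P(|F-\Lambda_T|>\eta)\le2e^{-\eta^2N^2/C_K}+Ce^{-N(K-2)^2/2}.
$$

As $K$ is arbitrary and $F\ge0$, it follows that $-\frac2N\log\mathbb E\,e^{-NF/2}\to\Lambda_T$.

*Evaluating the average.* Let $\mathbf x(t)=\mathbf J_t\mathbf x(t+1)+\mathbf z(t)$, with $\mathbf x(T+1)=0$. A Gaussian integral over the noise gives

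$$
e^{-NF/2}=\mathbb E_{\mathbf z}\exp\Big(-\frac N2\sum_{|t|\le T}w_t\,\mathbf e^\top q(t)\Big),\qquad q_a(t)=\frac{\|\mathbf x_a(t)\|^2}{N}.
$$

Now average over the weights as well. Conditionally on the previous states, the coordinates of $\mathbf x(t)$ are independent centered Gaussians, as in the classical treatment of Gaussian matrix products [10]. In population $a$ their variance is $1+(Vq(t+1))_a$. Hence, exactly at finite $N$,

$$
q(t)=D(t)\,[\mathbf 1+Vq(t+1)],
$$

where the $e^{v_a(t)}$ are independent $\chi_N^2/N$ variables. Each $v_a(t)$ has density proportional to $e^{-N\varphi(v)/2}$. Laplace's method gives $\Lambda_T=\min\mathcal E_T$, where $\mathcal E_T$ keeps only those terms of $\mathcal E$ whose times all lie in $[-T,T]$.

*Removing the window.* As $T\to\infty$, the free version of $Y$ converges in $L^2(\tau)$. Since $|\Phi[B]-\Phi[B']|\le\tau|B-B'|$, we have $\Lambda_T\to\Lambda(w)$.

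Meanwhile, $\mathcal E_T$ increases to $\mathcal E$. Its minimizers $v^T$, extended by zero, satisfy $\varphi(v^T_a(t))\le\mathcal E(0)<\infty$. A subsequence therefore converges coordinatewise to some $v$. For each $T_0$ we have $\mathcal E_{T_0}(v)\le\lim_T\min\mathcal E_T\le\inf\mathcal E$. Letting $T_0\to\infty$ proves (16).

Two consequences will be used below. First, $\Lambda$ increases with the gains. Second, minimizers are non-positive, since replacing $v$ by $\min(v,0)$ lowers both terms of $\mathcal E$.

As a check, take $p=1$, and let $\Phi(s)$ denote the left side of (12). Separating $\xi=e^{v(0)}$ gives

$$
\Phi(s)=\min_{\xi>0}\{s\xi+\xi-1-\log\xi+\Phi(gs\xi)\}.
$$

In terms of the moment generating function $F_d(-s)=1-s\Phi'(s)$, the minimizer is $\xi=F_d(-s)$. The stationarity condition becomes $(1-z)F_d(z)=F_d(gzF_d(z))$, which is the functional equation of [1].

## III. Critical limits in discrete time

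The depth enters through the path counts

$$
\mathbf e^\top S^k\mathbf 1\le C(1+k)^{L-1},\qquad \sum_{k\le n}\mathbf e^\top S^k\mathbf 1\ge n^L/C, \tag{17}
$$

proved in Appendix B. They suggest the answer. A field of size $\epsilon$ acting for $1/\epsilon$ steps has a cost of order $\epsilon$, and paths of that length have total weight of order $\epsilon^{-L}$. The two terms of (12) therefore balance at $s=\epsilon^{L+1}$. We now prove that the problem has a limit on this scale.

### A. A uniform upper bound

Let $\kappa(y)=(1+y)^{-2/3}$, which is square integrable on $\mathbb R_+$. Suppose that $v_a(j)\le-\eta\epsilon\,\kappa(\epsilon|j|)$ for all $a$ and all $j\ge t$. By (17), the $k$-th term of $\mathbf e^\top q(t)$ is then at most

$$
C(1+k)^{L-1}\exp\big[-\eta\epsilon k\,\kappa(\epsilon|t|+\epsilon k)\big]. \tag{18}
$$

Take the field $v_a(j)=-\epsilon\kappa(\epsilon|j|)$, with $\epsilon\le1$. Splitting the sum of (18) at $\epsilon k=1+\epsilon|t|$ gives $\mathbf e^\top q(t)\le C\epsilon^{-L}(1+\epsilon|t|)^L$. Since $\varphi(v)\le v^2/2$ for $v\le0$, this field costs at most $C\epsilon$. Thus, uniformly in the gains,

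$$
\Lambda(\epsilon^{L+1}w)\le C\epsilon\Big[1+\sum_tw_t(1+\epsilon|t|)^L\Big]. \tag{19}
$$

### B. The scaling limit

Let $\ell$ be the least common multiple of the periods of the critical modules, so that $\ell=1$ in the aperiodic case. Fix a probability vector $w$ on $\{0,\dots,\ell-1\}$. We show that, under (4),

$$
\epsilon^{-1}\Lambda(s\epsilon^{L+1}w)\to\Psi_w(s,\gamma)\in(0,\infty), \tag{20}
$$

with a limit that does not depend on how $\gamma$ is approached. Only times $t\ge0$ are relevant.

Let $h(a)$ be the largest number of critical modules on a path ending at $a$. This height is constant on each module. It does not decrease along edges, and it increases along every edge that enters a critical module from outside.

Put $u_a=\epsilon^{h(a)}q_a$, and add a coordinate $u_0=1$ to represent the noise. The recursion for $q$ becomes $u(t)=M(t)u(t+1)$, where, for $a,b\ge1$,

$$
M_{ab}=e^{v_a(t)}\epsilon^{h(a)-h(b)}V_{ab},\quad M_{a0}=e^{v_a(t)}\epsilon^{h(a)},\quad M_{00}=1,\quad M_{0b}=0.
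$$

Only non-negative powers of $\epsilon$ occur. Let $M_0$ be the value of $M$ at $\epsilon=0$, $v=0$, and $g_a=1$.

The classes of $M_0$ with spectral radius one are $\{0\}$ and the critical modules. No path of $M_0$ joins two of them, because $M_0$ retains only edges between equal heights. By the path decomposition in Appendix B, the powers of $M_0$ are bounded. Its eigenvalues of modulus one are $\ell$-th roots of unity, so $M_0^{\ell j}$ converges to a projection $P$ as $j\to\infty$.

Encode a field $v$ by the step function $f^\epsilon$ with components

$$
f^\epsilon_{a,r}(y)=v_a(\ell j+r)/\epsilon,\qquad \epsilon\ell j\le y<\epsilon\ell(j+1),\quad 0\le r<\ell.
$$

Then $\sum v_a(t)^2=\epsilon\|f^\epsilon\|^2/\ell$, with the norm taken in $L^2(\mathbb R_+;\mathbb R^{p\ell})$. For $R>0$, let $Z^\epsilon_R$ be the value of $\epsilon^L\sum_rw_r\mathbf e^\top q(r)$ when the recursion is started from $q=0$ at time $\ell\lfloor R/(\epsilon\ell)\rfloor$.

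*We first show that $Z_R^\epsilon$ converges whenever $f^\epsilon\rightharpoonup f$ weakly in $L^2$.* In that case $\sup|v|=O(\sqrt\epsilon)$. Taylor expansion gives

$$
M(\ell j)\cdots M(\ell j+\ell-1)=M_0^\ell+\epsilon\ell\,G^\epsilon(y),\qquad
G^\epsilon=G(f^\epsilon)+o(1)+O(\epsilon|f^\epsilon|^2),
$$

where $G$ is an affine matrix-valued function that depends on $\gamma$. As $\epsilon|f^\epsilon|\to0$ uniformly, we have $G^\epsilon\rightharpoonup G(f)$ in $L^2[0,R]$.

Expand the product of the blocks with $j\ge1$ in powers of $G^\epsilon$. The term of order $n$ pairs $G^\epsilon(y_1)\otimes\cdots\otimes G^\epsilon(y_n)$ with a bounded kernel made of powers of $M_0^\ell$. The tensor product converges weakly in $L^2([0,R]^n)$. The kernel converges almost everywhere, and hence strongly, with each power tending to $P$. Moreover, the term is bounded by $C^{n+1}\|G^\epsilon\|_{L^1[0,R]}^n/n!$.

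We may therefore pass to the limit term by term:

$$
Z_R^\epsilon\to\mathcal Z_R(f):=\sum_{n\ge0}\ \int_{0<y_1<\dots<y_n<R}\mathbf b^\top P\,G(f(y_1))\,P\cdots G(f(y_n))\,P\,\mathbf o\;dy. \tag{21}
$$

Here $\mathbf o$ is the coordinate vector of the index $0$. The vector $\mathbf b^\top=\sum_rw_r\,\mathbf e_L^\top M_0^{\ell-r}$ accounts for the block $j=0$, with $\mathbf e_L$ the indicator of the recorded populations of height $L$.

Every $f\in L^2$ is the strong limit of its averages over cells of length $\epsilon\ell$. Hence $\mathcal Z_R(f)$ is non-negative and non-decreasing in $R$. Write $\mathcal Z=\sup_R\mathcal Z_R$, and define

$$
\Psi_w(s,\gamma)=\inf_{f\le0}\Big\{s\,\mathcal Z(f)+\frac{\|f\|^2}{2\ell}\Big\}. \tag{22}
$$

*Lower bound in (20).* By (19), the minimizers in (16) satisfy $\sum\varphi(v_a(t))\le C\epsilon$. Therefore $\sup|v|\to0$, so that $\varphi(v)=(1+o(1))v^2/2$ uniformly, and $f^\epsilon$ is bounded in $L^2$. Pass to a subsequence that attains the lower limit in (20) and along which $f^\epsilon\rightharpoonup f\le0$. By (21) and weak lower semicontinuity of the norm, the lower limit is at least $s\mathcal Z_R(f)+\|f\|^2/(2\ell)$ for every $R$. It is therefore at least $\Psi_w$.

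The lower limit is also positive. This is clear if $f\ne0$. If $f=0$, then $\mathcal Z_1(0)>0$, by (17) and the inequality $V\ge(1-C\epsilon)S$.

*Upper bound in (20).* Given $f\le0$ and $\eta>0$, let $v_a(t)$ be $\epsilon$ times the corresponding cell average of $f$, minus $\eta\epsilon\kappa(\epsilon t)$. By (18), the paths omitted from $Z_R^\epsilon$ contribute an amount that tends to zero as $R\to\infty$, uniformly for small $\epsilon$. The remaining part $Z_R^\epsilon$ is at most its value for $\eta=0$, which converges to $\mathcal Z_R(f)\le\mathcal Z(f)$.

The upper limit in (20) is thus at most $s\mathcal Z(f)+\|f-\eta\kappa\mathbf 1\|^2/(2\ell)$. Letting $\eta\to0$ and optimizing over $f$ proves (20). The limit is finite by (19).

### C. From log-determinants to eigenvalue counts

Take $w$ concentrated at $t=0$, and let $\beta=1/(L+1)$. For $x\ge1$, (19) gives

$$
\mu_d(x,\infty)\log2\le\Phi[\sigma_d/x]\le Cx^{-\beta}.
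$$

The bound $\mu_d(x,\infty)\le Cx^{-\beta}$ extends to $x<1$ because $\mu_d$ has mass at most $p$. The non-increasing functions $H_\epsilon(x)=\epsilon^{-1}\mu_d(x\epsilon^{-L-1},\infty)$ therefore satisfy $H_\epsilon(x)\le Cx^{-\beta}$. Integration by parts gives

$$
\epsilon^{-1}\Phi[s\epsilon^{L+1}\sigma_d]=\int_0^\infty\frac{H_\epsilon(x)}{x+1/s}\,dx. \tag{23}
$$

By Helly's theorem, $H_\epsilon$ has subsequential limits. Since $0<\beta<1$, dominated convergence shows that each has the Stieltjes transform prescribed by (20). The limit is thus unique and non-zero, and it vanishes at infinity. It is the tail of a measure $\nu_d^\gamma$ with $\int\log(1+s\lambda)\,d\nu_d^\gamma=\Psi_w(s,\gamma)$. This proves the first limit in (5).

Replacing $\epsilon$ by $r\epsilon$ in that limit shows that

$$
\nu_d^{r\gamma}(x,\infty)=r\,\nu_d^\gamma(r^{L+1}x,\infty),\qquad r>0. \tag{24}
$$

At $\gamma=0$, this forces $\nu_d^0(x,\infty)=A_dx^{-\beta}$ with $0<A_d<\infty$. Finally, if $x\to\infty$ and $x\delta^{L+1}\to0$, then $\epsilon=x^{-\beta}$ satisfies (4) with $\gamma=0$. Evaluating (5) at the point $1$ gives the first relation in (3).

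## IV. Continuous-time dynamics and the decoupling of frequencies

The operator $\sigma_c$ lacks the rotation symmetry that closes the equations in discrete time [1]. However, (14) expresses it as an integral over a circle tangent to the unit circle, and a short piece of this circle is close to an arc centered at the origin. We show that near criticality these pieces contribute additively. Precisely, we prove that under (4)

$$
\epsilon^{-3/2}\Phi[s\epsilon^{L+1}\sigma_c]\to\int_{-\infty}^\infty\bar\Psi(s,\gamma+\omega^2\mathbf 1)\frac{d\omega}{2\pi}, \tag{25}
$$

where $\bar\Psi$ is $\Psi_w$ for the uniform weights $w_r=1/\ell$.

### A. Estimates

For positive operators $B_i$,

$$
0\le\sum_i\Phi[B_i]-\Phi\Big[\sum_iB_i\Big]\le\sum_{i<j}\tau(B_iB_j). \tag{26}
$$

For two operators $B$ and $B'$, the middle expression equals $\int_0^1\tau\big(B'[X^{-1}-(X+B)^{-1}]\big)\,dt$, with $X=1+tB'$. The bracket lies between $0$ and $X^{-1}BX^{-1}$, and $X^{-1}B'X^{-1}\le B'$. This proves (26) for two operators, and induction gives the general case. We also use that $\Phi$ is monotone and that $\Phi[sB]\le\max(1,s)\Phi[B]$.

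Appendix B proves three bounds on $Q$:

$$
\begin{aligned}
\tau Q(z)&\le C(1-|z|)^{-L},\\
\tau|Q(z)-Q(z')|&\le C\epsilon^{-L-1}|z-z'|,\\
\tau\big(Q(z)Q(z')\big)&\le C\epsilon^{-2L}\,|1-(z\bar z')^\ell|^{-2}.
\end{aligned} \tag{27}
$$

The first is uniform in the gains. The other two hold under (4), for small $\epsilon$ and $|z|,|z'|\le1-\epsilon/C_0$, with $C$ depending on $C_0$.

Appendix C controls the point of tangency. Uniformly in the gains and in $0<\epsilon\le b\le1$,

$$
\Phi\Big[\epsilon^{L+1}\int_{-b}^{b}Q(e^{i\theta}\cos\theta)\,d\theta\Big]\le Cb\epsilon. \tag{28}
$$

### B. A single arc

Fix $\omega\ne0$, put $\rho^2=1-\epsilon\omega^2$, and let $I$ be an arc whose length is comparable to $\sqrt\epsilon$. We claim that

$$
\Phi\Big[s\epsilon^{L+1}\int_IQ(\rho e^{i\theta})\frac{d\theta}{2\pi}\Big]
=\frac{\epsilon|I|}{2\pi}\big[\bar\Psi(s,\gamma+\omega^2\mathbf 1)+o(1)\big]. \tag{29}
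$$

Let $\mathbf n_\theta=\ell^{-1/2}(e^{it\theta})_{0\le t<\ell}$. The operator $\rho c$ corresponds to the gains $\rho^2g_a$, so (15) and (20) give

$$
\Phi\Big[s\epsilon^{L+1}\int_{-\pi}^{\pi}\mathbf n_\theta\mathbf n_\theta^*\otimes Q(\rho e^{i\theta})\frac{d\theta}{2\pi}\Big]
=\epsilon\,\bar\Psi(s,\gamma+\omega^2\mathbf 1)+o(\epsilon).
$$

Cut this integral into $K$ equal arcs, with $K$ comparable to $\epsilon^{-1/2}$, and apply (26). With $\phi=\theta-\theta'$, we have

$$
|\mathbf n_\theta^*\mathbf n_{\theta'}|=\frac{|1-e^{i\ell\phi}|}{\ell\,|1-e^{i\phi}|}\le1,\qquad
|1-\rho^{2\ell}e^{i\ell\phi}|\ge\max\Big\{\epsilon\omega^2,\ \tfrac12|1-e^{i\ell\phi}|\Big\}.
$$

By the last bound in (27), the integrand of the cross terms is therefore at most $C\epsilon^2/(\epsilon^2+|1-e^{i\phi}|^2)$. Integrating $\theta$ over one arc and $\theta'$ over its complement gives $O(\epsilon^2\log(1/\epsilon))$. The sum over all $K$ arcs is $o(\epsilon)$.

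Next, freeze $\mathbf n_\theta$ on each arc. By the first bound in (27), the total error is $O(\epsilon/K)$. The frozen rank-one projection can then be dropped. The $K$ remaining terms are equal, since $e^{i\theta}c$ and $c$ have the same joint distribution with $\Pi$. This proves (29) when $|I|=2\pi/K$, and monotonicity gives the intermediate lengths.

### C. Summing over frequencies

Fix $\eta\in(0,1)$, write $\theta=\sqrt\epsilon\,\omega$, and split the integral for $\sigma_c$ into three regions.

By (28), the region $|\omega|<\eta$ changes $\Phi[s\epsilon^{L+1}\sigma_c]$ by at most $C\eta\epsilon^{3/2}$. By (27), the region $|\omega|>1/\eta$ changes it by at most

$$
C\epsilon^{L+1}\int_{\sqrt\epsilon/\eta}^\infty\theta^{-2L}d\theta\le C\eta^{2L-1}\epsilon^{3/2}.
$$

Partition the remaining region into finitely many intervals of length at most $\Delta$, and choose a point $\omega_i$ in each. On the $i$-th interval, replace $\cos\theta$ by $(1-\epsilon\omega_i^2)^{1/2}$. By the second bound in (27), the total error is at most $C_\eta(\Delta+\epsilon)\epsilon^{3/2}$.

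All angles in this region are small, so $|1-(z\bar z')^\ell|\ge(\epsilon+|\theta-\theta'|)/C_\eta$. The cross terms between these intervals in (26) are thus $O(\epsilon^2\log(1/\epsilon))$. Applying (29) to each interval produces a Riemann sum for the right side of (25), whose integrand is monotone in $|\omega|$. Letting $\epsilon\to0$, then $\Delta\to0$, and then $\eta\to0$ proves (25).

The inner and outer estimates with $\eta=1$ also show that $\Phi[\epsilon^{L+1}\sigma_c]\le C\epsilon^{3/2}$ for all $\epsilon\le1$ and all gains. In particular, the positive limit in (25) is finite. Section III C now applies with the normalization $\epsilon^{3/2}$ and the exponent $\beta=3/(2L+2)<1$. This gives the continuous-time statements in (3) and (5).

If $\ell=1$, then $\bar\Psi$ is the logarithmic transform of $\nu_d^\gamma$, and (6) follows from (25) by uniqueness of that transform. This completes the proof of Theorem 1. For $p=1$, (6) is equivalent to the arcsine relation between the two critical laws found by Feng [2].

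## V. An exactly solvable case: a chain of critical modules

For the chain in Theorem 2, we have $\ell=1$, $h(a)=a$, and $M_0=P=I$. The matrix $G(f)$ has diagonal $(0,f_1-\gamma_1,\dots,f_L-\gamma_L)$ and ones immediately below it. Thus $\mathcal Z(f)=u_L(0)$, where $u_0=1$ and

$$
u_a(y)=\int_y^\infty\exp\Big(\int_y^{y'}(f_a-\gamma_a)\Big)\,u_{a-1}(y')\,dy'. \tag{30}
$$

Problem (22) is then the weak-noise limit of the O'Connell–Yor polymer [11], integrated over its duration. The same integrated partition function appears in the work of FitzGerald and Warren [12]. Krajenbrink and Le Doussal [13] solved the weak-noise problem at fixed duration, using the Lax pair of the discrete self-trapping lattice [14]. We use that Lax pair, with a conserved quantity suited to our boundary conditions.

Assume first that all $\gamma_a>0$. Since $|\int_y^{y'}f_a|\le\|f\|\sqrt{y'-y}$, the functional $\mathcal Z$ is finite and smooth on $L^2$. It is also convex and increasing, so the constraint $f\le0$ in (22) can be dropped. By strong convexity, the minimizer is unique and depends continuously on $s$, and $\partial_s\Psi=u_L(0)$.

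Varying (30) gives $f_a=-u_a\tilde u_a$, where the $\tilde u_a$ are adjoint variables and

$$
\dot u_a=(\gamma_a+u_a\tilde u_a)u_a-u_{a-1},\qquad
\dot{\tilde u}_a=-(\gamma_a+u_a\tilde u_a)\tilde u_a+\tilde u_{a+1}. \tag{31}
$$

Here $\tilde u_{L+1}=0$ and $\tilde u_a(0)=s\,\mathbf 1_{a=L}$. As $f\le0$, we have $0\le u_a\le1/(\gamma_1\cdots\gamma_a)$, and $\tilde u_a(y)\to0$ as $y\to\infty$.

For a complex parameter $k$, define

$$
\mathsf T_a=\begin{pmatrix}\gamma_a+u_a\tilde u_a-k&-u_a\\-\tilde u_a&1\end{pmatrix},\qquad
\mathsf U_a=\begin{pmatrix}k&u_{a-1}\\\tilde u_a&0\end{pmatrix}.
$$

Direct multiplication shows that (31) implies $\dot{\mathsf T}_a=\mathsf U_a\mathsf T_a-\mathsf T_a\mathsf U_{a+1}$. The first column $\psi(k)$ of $\mathsf T_1\cdots\mathsf T_L$ therefore satisfies

$$
\dot\psi_1=\psi_2,\qquad \dot\psi_2=\tilde u_1\psi_1-k\psi_2.
$$

Differentiation now shows that

$$
E(k)=k\,\psi_1(k)\psi_1(-k)-\psi_1(k)\psi_2(-k)+\psi_2(k)\psi_1(-k)
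$$

does not depend on $y$. Letting $y\to\infty$ gives $E(k)=k\prod_a(\gamma_a^2-k^2)$.

At $y=0$, the first $L-1$ matrices $\mathsf T_a$ are upper triangular, and $\psi_2=-s$. Put $\mathcal P(k)=s-k\psi_1(k)$, evaluated at $y=0$. Conservation of $E$ becomes the factorization

$$
\mathcal P(k)\,\mathcal P(-k)=s^2-k^2\prod_a(\gamma_a^2-k^2). \tag{32}
$$

Up to terms of degree at most $L-2$, the value of $\psi_1$ at $y=0$ is $(\gamma_L+su_L(0)-k)\prod_{a<L}(\gamma_a-k)$. Hence $\mathcal P(k)=\prod_{j=0}^L(r_j-k)$ is a real polynomial whose roots satisfy

$$
\sum_jr_j=s\,\partial_s\Psi+\sum_a\gamma_a,\qquad \prod_jr_j=s. \tag{33}
$$

All these roots have positive real part. As $s\downarrow0$, $L$ of them approach the $\gamma_a$. The remaining one is real, and it is positive by (33). The roots move continuously with $s$, and (32) prevents them from meeting the imaginary axis.

For $\operatorname{Re}r>0$, the integral of $\log(|r-ik|^2/k^2)$ over the real line, taken with symmetric limits, is $2\pi\operatorname{Re}r$. Combining this with (33) gives

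$$
s\,\partial_s\Psi=\int_{-\infty}^\infty\log\frac{|\mathcal P(ik)|^2}{k^2\prod_a(k^2+\gamma_a^2)}\,\frac{dk}{2\pi}.
$$

By (32), this is (8).

To allow $\gamma_a=0$, note that (20) holds along every sequence satisfying (4). A diagonal argument then shows that $\Psi$ is continuous in $\gamma$. Since $\Psi$ is concave and differentiable in $s$, its derivative is continuous in $\gamma$ as well. Monotone convergence on the right side of (8) completes the extension.

Now set all $\gamma_a=1$. For $1/(L+1)<n<1$, multiply (8) by $s^{-n-1}$ and integrate over $s>0$:

$$
\frac{\pi\,m_n}{\sin\pi n}=\frac{\pi}{n\sin(\pi n/2)}\int_{-\infty}^\infty|k|^{-n}(1+k^2)^{-Ln/2}\frac{dk}{2\pi}.
$$

The beta integral and the reflection formula give (9) in this range. The right side of (9) is analytic for $\operatorname{Re}n>1/(L+1)$. By Landau's theorem, a finite abscissa of convergence of the Mellin transform of a positive measure is a singularity. Hence (9) holds for all $n>1/(L+1)$.

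For the amplitudes, set $\gamma=0$ and $\beta=1/(L+1)$. The two sides of (8) equal $A_d\,\pi\beta s^\beta/\sin\pi\beta$ and $s^\beta/\sin(\pi\beta/2)$, which gives $A_d$. By (6) and (24),

$$
A_c=\frac1\pi\int_0^\infty\omega^2\,\nu_d^{\mathbf 1}(\omega^{2L+2},\infty)\,d\omega=\frac{m_{3/(2L+2)}}{3\pi}.
$$

This proves Theorem 2.

By Stirling's formula, the support of $\nu_d^{\mathbf 1}$ ends at $\sqrt{(L+1)^{L+1}/L^L}$. For $L=1$, this endpoint is $2$ and $A_d=2\sqrt2/\pi$, as in [1]. In the same case, $A_c=2^{9/4}/\big(9\sqrt\pi\,\Gamma(3/4)^2\big)$, which is the constant that Feng [2] obtained by counting pairings.

## VI. Discussion

Within the Gaussian block ensembles considered here, the critical covariance exponent measures the depth of the circuit upstream of the recording. The remaining details of the architecture affect only the amplitude of the power law and the shape of its cutoff. Different parts of one network can therefore have different exponents. In continuous time, successive stages of a critical chain have exponents $4/3,\,2,\,8/3,\dots$.

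The modules need not be tuned to the same gain, since Theorem 1 holds whenever all gaps are small on the scale being probed. Equation (8) shows how a module drops out of the count. If $\gamma_a\to\infty$ with $s/\gamma_a$ fixed, it reduces to the formula for the chain without module $a$.

Our results also bear on the recordings of Pachitariu et al. [3], whose exponents lie near $0.75$–$0.8$. One might have hoped to reach such values by adding cell types or areas to a network with independent weights. Theorem 1 shows that no fixed block variance profile has an asymptotic critical exponent below $4/3$ under either of the dynamics (1). This conclusion concerns the asymptotic regime only. A slope fitted over a limited range of ranks can differ, and our estimates are not uniform in $S$.

Exponents governed by chains of irreducible blocks occur in other settings. Krüger and Renfrew [15] found them for the density of structured Hermitian matrices at the origin. For decomposable critical branching processes, the avalanche size density has exponent $1+2^{-L}$ [16]. The density of $\nu_d^0$ has exponent $1+1/(L+1)$. The two agree at $L=1$ and differ at every greater depth, so the coincidence of the value $3/2$ does not extend to hierarchies.

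The first step of Section II shows that the limiting discrete-time spectrum is unchanged if the weights are redrawn at each time step. For $p=1$, this identifies $\mu_d$ with the law of a free perpetuity [17], a connection raised in [1].

We have taken $N\to\infty$ first, so our results count extensive numbers of eigenvalues and do not locate the largest one. We have also assumed independent centered Gaussian weights and a common time constant. Joint limits in size and gain, reciprocal correlations, and heterogeneous time constants remain to be treated for hierarchical networks.

## Appendix A: Spectral convergence

We follow the truncation strategy of [1], using two published results.

1. For independent real Gaussian matrices with entry variance $1/N$, the normalized trace and the norm of any fixed polynomial in the matrices and their transposes converge almost surely to those of the same polynomial in free circular elements [7, 18].
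2. A homogeneous polynomial $X$ of degree $k$ in free circular elements, containing no adjoints, satisfies $\|X\|\le(k+1)\|X\|_2$. This is a case of the Haagerup inequality for the $k$-th free chaos [19].

Distinct words in the $c_{ab}$ are orthonormal, so $\|(c^k)_{ab}\|_2^2=(V^k)_{ab}$. This decays exponentially in $k$, because $V$ has spectral radius less than one. By the second result, $\sum_{a,b}\|(c^K)_{ab}\|<1/2$ for some $K$. By the first, almost surely $\|\mathbf J^K\|\le1/2$ for all large $N$, and the lower powers stay bounded. Submultiplicativity gives $\|\mathbf J^k\|,\|c^k\|\le C2^{-k/K}$ for all $k$. In particular, both dynamics are stable.

Plancherel's theorem expresses the finite-$N$ covariances by (14), with $\mathbf J$ in place of $c$. In continuous time, we substitute $\omega=-\tan\theta$, so that $(1+i\omega)^{-1}=e^{i\theta}\cos\theta$ and $|d\omega|/(1+\omega^2)=d\theta$.

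The Neumann series in (13) converges in norm, uniformly for $|z|\le1$ and large $N$. Both covariances are therefore uniform limits of polynomials in the Gaussian blocks. Their moments converge and their supports stay bounded, which gives almost-sure weak convergence to the spectral measures of (14).

## Appendix B: Path counts and two-frequency estimates

A directed path visits modules in one of finitely many orders and never returns to a module it has left. Each entry of $S^k$, as a sequence in $k$, is therefore a finite sum of shifted convolutions, with one factor for each module visited. By the Perron–Frobenius theorem, a critical module contributes a bounded sequence, and any other module contributes an exponentially decaying one. This gives the upper bound in (17).

For the lower bound, fix a path through $L$ critical modules and insert closed walks at one vertex of each. At such a vertex, $(S^{\ell j})_{aa}$ is bounded below for large $j$. Summing over the lengths of the $L$ inserted walks gives the claim. These facts are a form of Rothblum's index theorem [20].

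Let $X(z)=\Pi(1-zc)^{-1}$. Orthogonality of words gives

$$
\|X(z)\|_2^2=\sum_k|z|^{2k}\,\mathbf e^\top V^k\mathbf 1,\qquad
\|X'(z)\|_2^2=\sum_kk^2|z|^{2k-2}\,\mathbf e^\top V^k\mathbf 1.
$$

By (17), these are at most $C(1-|z|)^{-L}$ and $C(1-|z|)^{-L-2}$. As $Q=XX^*$, this proves the first bound in (27), and the Cauchy–Schwarz inequality gives the second.

For the third bound, expand $\tau(Q(z)Q(z'))$ in the words $\Pi c^j(c^*)^k\Pi c^{j'}(c^*)^{k'}$. A non-crossing pairing of such a word consists of four nested families of pairs, one between each two cyclically adjacent powers. The families surround a central face, which carries a population label $a$. Two of them enclose a factor $\Pi$, and each of these has weight $(\mathbf e^\top V^n)_a$ if it contains $n$ pairs. The other two have weights $(V^n\mathbf 1)_a$.

Summing over the four sizes gives

$$
\tau\big(Q(z)Q(z')\big)=\sum_a\big[(1-|z|^2V)^{-1}\mathbf 1\big]_a\big[(1-|z'|^2V)^{-1}\mathbf 1\big]_a\,\Big|\big[\mathbf e^\top(1-z\bar z'V)^{-1}\big]_a\Big|^2. \tag{B1}
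$$

Consider the resolvent $(1-\zeta V)^{-1}$ of a single module, for $|\zeta|<1$. It is bounded if the module is not critical. For a critical module and gains close to one, the eigenvalues near the unit circle are simple and have bounded spectral projections. They are of the form $r\xi$, with $0<r\le1$ and $\xi^\ell=1$. Since

$$
|1-\zeta r\xi|\ge\tfrac12|1-\zeta\xi|\ge\frac{|1-\zeta^\ell|}{2\ell},
$$

the resolvent has norm at most $C/|1-\zeta^\ell|$.

Let $h'(a)$ be the largest number of critical modules on a path from $a$ to $\mathcal R$. Expanding the full resolvents over sequences of modules bounds the $a$-th term of (B1) by

$$
C\epsilon^{-2h(a)}\,|1-(z\bar z')^\ell|^{-2h'(a)}.
$$

Concatenating paths shows that $h(a)\le L$ and $h(a)+h'(a)\le L+1$. Also, $\epsilon/C\le|1-(z\bar z')^\ell|\le2$. These inequalities give the third bound in (27).

## Appendix C: A uniform bound for a narrow frequency band

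We first show that, for $0<\epsilon\le b\le1$ and any arc $I$ of length $b$,

$$
\Phi\Big[\epsilon^{L+1}\int_IQ(e^{i\theta})\,d\theta\Big]\le Cb\epsilon, \tag{C1}
$$

uniformly in the gains. The idea is to observe about $1/b$ rotated copies of the band at once and to apply (19).

Put $K=\lfloor1/b\rfloor$. Fix a smooth function $\chi$ that is supported in $(-\pi,\pi)$ and equals one on $[-1,1]$. For $0\le r<K$, let $\chi_r$ be the $2\pi$-periodization of $\chi(K\theta-2\pi r)$. These functions have disjoint supports. Their Fourier coefficients are $\hat\chi_te^{-2\pi irt/K}$, where

$$
|\hat\chi_t|\le Cw_t,\qquad w_t:=K^{-1}(1+|t|/K)^{-L-2}.
$$

Define $\mathcal F:\ell^2(\mathbb Z)\to\mathbb C^K$ by $(\mathcal Fx)_r=\sum_t\hat\chi_te^{-2\pi irt/K}x_t$. By (15), $\mathcal F\mathcal C\mathcal F^*$ is block diagonal, with blocks $\int|\chi_r|^2Q(e^{i\theta})\,d\theta/2\pi$. Each block dominates the integral over a rotated copy of $I$.

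The sum of $w_t$ over any residue class modulo $K$ is at most $C/K$. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$
\|\mathcal Fx\|^2=K\sum_{j=0}^{K-1}\Big|\sum_{t\equiv j}\hat\chi_tx_t\Big|^2\le C\sum_tw_t|x_t|^2.
$$

That is, $\mathcal F^*\mathcal F\le CW$. Now use rotation invariance, monotonicity, and the identity $\Phi[BB^*]=\Phi[B^*B]$. They show that $K$ times the left side of (C1) is at most $C\Lambda(\epsilon^{L+1}w)$. Since $\epsilon\le1/K$, (19) bounds this by $C\epsilon$. As $K\ge1/(2b)$, we obtain (C1).

It remains to pass from the unit circle to the tangent circle $z=e^{i\theta}\cos\theta=(1+e^{2i\theta})/2$. Let

$$
\phi(z)=\Big(\frac{b}{1+b-z}\Big)^{L+1}.
$$

For any vector $\psi$, the function $|\phi(z)|^2\langle\psi,Q(z)\psi\rangle$ is the squared norm of an antiholomorphic function, and so is subharmonic. It lies below the harmonic extension of its values on the unit circle. The mean of this extension over the tangent circle is its value at $1/2$, which is at most three times its mean over the unit circle.

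On the part of the tangent circle where $|\theta|\le b$, we have $|1-z|\le b$, and hence $|\phi|\ge2^{-L-1}$. On the unit circle, $|\phi(e^{i\theta})|\le C(1+|\theta|/b)^{-L-1}$. We conclude that, as operators,

$$
\int_{-b}^bQ(e^{i\theta}\cos\theta)\,d\theta\le C\int_{-\pi}^{\pi}(1+|\theta|/b)^{-2L-2}\,Q(e^{i\theta})\,d\theta.
$$

Cover $[-\pi,\pi]$ by the arcs $[jb,(j+1)b]$. Use subadditivity from (26), and apply (C1) to the $j$-th arc with $\epsilon(1+|j|)^{-2}$ in place of $\epsilon$. The resulting bounds sum to at most $Cb\epsilon$, which proves (28).
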